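\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title{Convergence of the randomized Kaczmarz method for complex phase retrieval via a Lipschitz majorant}
\author{Claude}
\date{Autonomous unpublished manuscript}
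\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Zhang and Yu on the local linear convergence of the randomized Kaczmarz algorithm for complex phase retrieval. The error is measured up to a global phase, which is a necessary correction to their statement. The proof bounds the cost of using a wrong phase by one Lipschitz function of two complex variables, and then uses only Bernstein's inequality and one net. It covers both independent uniform sensing vectors on the unit sphere of $\bbC^n$ and the unitary model. In both models $m\geq C_0n$ measurements suffice, and the conclusion holds for all signals simultaneously.
\end{abstract}

\section{Introduction}
In phase retrieval, one is given sensing vectors $\ba_1,\dots,\ba_m\in\bbC^n$ and the magnitudes
\begin{equation}\label{eq:problem}
y_i=|\ba_i^*\bz|,\qquad 1\leq i\leq m,
\end{equation}
and the task is to find the signal $\bz\in\bbC^n$. The data do not change when $\bz$ is multiplied by a number of modulus one, so the error of an estimate $\bx$ is
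\[
\dist(\bx,\bz)=\min_{|\xi|=1}\|\bx-\xi\bz\|.
\]

Recovery guarantees are known for semidefinite relaxation~\cite{CSV}, gradient methods~\cite{CLS,CC,HLV} and alternating projections~\cite{Waldspurger}, among other methods. The subject of this paper is the randomized Kaczmarz algorithm of Wei~\cite{Wei}. Its local linear convergence for real signals was proved by Tan and Vershynin~\cite{TV}, who left the complex case open, and by Jeong and G\"unt\"urk~\cite{JG}. Zhang and Yu~\cite{ZY} treated the complex case with $m\geq C_0n\log n$, both for independent uniform unit vectors and, when $\sqrt n>\log^2m$, for the unitary model. Huang and Wang~\cite{HW} later gave a proof for independent uniform unit vectors with $m\geq C_0n$. These two papers are the closest to the present one.

\subsection{Randomized Kaczmarz algorithm for linear systems}
To solve a consistent linear system, the method of Kaczmarz~\cite{Kaczmarz} repeatedly projects the current estimate onto the solution set of one equation. If $\bz$ is the solution and $\|\ba_i\|=1$, projecting $\bx$ onto the $i$-th equation lowers the squared error by exactly $|\ba_i^*(\bx-\bz)|^2$. Strohmer and Vershynin~\cite{SV} averaged this gain over a random choice of equation to obtain linear convergence.

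\subsection{Randomized Kaczmarz algorithm for phase retrieval}
For a unit sensing vector $\ba_i$, a solution of the $i$-th equation of \eqref{eq:problem} nearest to $\bx$ is
\begin{equation}\label{eq:projection}
P_i(\bx)=\bx+(y_i\omega_i-\ba_i^*\bx)\,\ba_i,\qquad \omega_i=\frac{\ba_i^*\bx}{|\ba_i^*\bx|},
\end{equation}
where $\omega_i$ may be any number of modulus one if $\ba_i^*\bx=0$. The algorithm iterates
\[
\bx^{(k+1)}=P_{r(k)}(\bx^{(k)}),
\]
with indices $r(0),r(1),\dots$ drawn independently and uniformly from $\{1,\dots,m\}$.

\subsection{Contribution and Main Result}
A step of this algorithm has the same gain as in the linear case, together with a loss because $\omega_i$ is not the true phase. To first order, the mean loss is at most half the mean gain. The difficulty is that the loss is discontinuous in $\bx$, while the comparison must hold for all $\bx$ near $\bz$ at once. The proofs in~\cite{ZY,HW} split the equations into two groups that depend on $\bx$ and estimate three sums uniformly. We avoid the splitting.
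\begin{itemize}
\item First, we bound the loss of every equation, at every small distance from $\bz$, in terms of a single Lipschitz function $\psi$. The mean of this bound is still smaller than the mean gain.
\item Second, since $\psi$ is Lipschitz, a deviation bound in one fixed direction extends to all directions through a net of constant mesh. The same Lipschitz estimate transfers the deviation bound from Gaussian matrices to the unitary model.
\end{itemize}
Apart from textbook facts, everything used is proved below. Section~\ref{sec:comparison} lists the ideas taken from earlier work.

\subsection{Notation}
The letters $C,C_0,c,c_1$ denote positive absolute constants, and $c$ may vary between occurrences. We assume $n\geq2$, since for $n=1$ one step solves the problem. The Euclidean norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. The matrix $\bA\in\bbC^{m\times n}$ has rows $\ba_i^*$. We fix
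\[
c_0=\tfrac1{100},\qquad L=\tfrac14,\qquad
\calT=\{(\bz,\bv)\in\bbC^n\times\bbC^n:\ \|\bz\|=\|\bv\|=1,\ \bz^*\bv\in\mathbb{R}\}.
\]

\section{Main Result}
\begin{thm}\label{thm:main}
Let $m\geq C_0n$, and assume one of the following models.
\begin{itemize}
\item[(a)] The vectors $\ba_i$ are independent and uniform on the unit sphere of $\bbC^n$.
\item[(b)] $m=Kn$, and the matrices $[\ba_{(j-1)n+1},\dots,\ba_{jn}]$, $1\leq j\leq K$, are independent Haar distributed unitary matrices.
\end{itemize}
With probability at least $1-4e^{-cm}$, the sensing vectors have the following property. For all $\bz\neq0$, $0<\delta_1<1$ and $\bx^{(0)}$ with $\dist(\bx^{(0)},\bz)\leq c_0\sqrt{\delta_1}\|\bz\|$, and all $k\geq0$ and $\epsilon>0$,
\begin{equation}\label{eq:main}
\Pr\Big(\dist(\bx^{(k)},\bz)^2\leq\epsilon\dist(\bx^{(0)},\bz)^2\ \Big|\ \bA\Big)\geq1-\max\Big\{\delta_1,\ \frac{(1-L/n)^k}{\epsilon}\Big\}.
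\end{equation}
\end{thm}

Thus $4n\log\frac1{\epsilon\delta_1}$ iterations reach accuracy $\epsilon$ with conditional probability at least $1-\delta_1$. Averaging over $\bA$ shows that if $\|\bx^{(0)}-\bz\|\leq c_0\sqrt{\delta_1}\|\bz\|$, then
\begin{equation}\label{eq:ZY}
\Pr\Big(\dist(\bx^{(k)},\bz)^2\leq\epsilon\|\bx^{(0)}-\bz\|^2\Big)\geq1-\delta_1-\frac{(1-L/n)^k}{\epsilon(1-\delta_1)}-Ce^{-cn}.
\end{equation}
This gives both parts of~\cite[Theorem 1]{ZY}, without the factor $\log n$ and without the condition $\sqrt n>\log^2m$.

We remark that~\cite{ZY} prints $\|\bx^{(k)}-\bz\|$ in place of $\dist(\bx^{(k)},\bz)$ in \eqref{eq:ZY}. This has to be read up to a global phase, as in~\cite{HW}, because the literal statement is false for every choice of constants. Indeed, take $\bx^{(0)}=\xi\bz$ with $|\xi|=1$ and $\xi\neq1$ close to $1$. This point solves every equation, so the iterates never move.

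The proof has three steps. Section~\ref{sec:step1} derives convergence from a deterministic condition \eqref{eq:condition} involving $\psi$. Section~\ref{sec:step2} shows that $\psi$ is Lipschitz and bounds its second moment. Sections~\ref{sec:sphere} and~\ref{sec:unitary} use these two facts to verify the condition in models (a) and (b).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:sphere} in model (a), and by Theorem~\ref{thm:unitary} in model (b), condition \eqref{eq:condition} holds with probability at least $1-4e^{-cm}$. After scaling to $\|\bz\|=1$, Theorem~\ref{thm:det} gives \eqref{eq:main}.
\end{proof}

\section{Step 1: A deterministic condition for convergence}\label{sec:step1}
For $u,w\in\bbC$, define
\[
\psi(u,w)=\min\Big\{2|w|,\ \frac{|\Im(\bar uw)|+2c_0|w|^2}{|u|}\Big\}\quad(u\neq0),\qquad\psi(0,w)=2|w|.
\]
Our condition on the sensing vectors is
\begin{equation}\label{eq:condition}
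\frac nm\sum_{i=1}^m\Big(|\ba_i^*\bv|^2-\psi(\ba_i^*\bz,\ba_i^*\bv)^2\Big)\geq L\qquad\text{for all }(\bz,\bv)\in\calT.
\end{equation}

\begin{thm}\label{thm:det}
Suppose that the unit vectors $\ba_1,\dots,\ba_m$ satisfy \eqref{eq:condition}. If $\|\bz\|=1$, $0<\delta_1<1$ and $\dist(\bx^{(0)},\bz)\leq c_0\sqrt{\delta_1}$, then \eqref{eq:main} holds for all $k\geq0$ and $\epsilon>0$.
\end{thm}

The function $\psi$ enters through the following variant of~\cite[Lemma 3.2]{Waldspurger}.

\begin{lemma}[The cost of a wrong phase]\label{lemma:phase}
If $0<t\leq c_0$, $|\omega|=1$ and $u+tw=|u+tw|\,\omega$, then $\big||u|\omega-u\big|\leq t\,\psi(u,w)$.
\end{lemma}
\begin{proof}
Let $\Delta=\big||u|\omega-u\big|$. Since $|u|\omega-u=(|u|-|u+tw|)\,\omega+tw$, we have $\Delta\leq2t|w|$. This settles the case $u=0$. Otherwise, multiply $u,w,\omega$ by a common phase so that $u>0$. We claim that
\[
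(u-t|w|)\,\Delta\leq ut\,|\Im w|.
\]
This is trivial if $t|w|\geq u$. If $t|w|<u$, the argument $\theta$ of $\omega$ lies in $(-\pi/2,\pi/2)$, and
\[
\Delta\leq u|\theta|\leq u|\tan\theta|=\frac{ut\,|\Im w|}{u+t\Re w}\leq\frac{ut\,|\Im w|}{u-t|w|}.
\]
The claim and the bound $\Delta\leq2c_0|w|$ give
\[
\Delta\leq t|\Im w|+\frac{t|w|\Delta}{u}\leq t\Big(|\Im w|+\frac{2c_0|w|^2}{u}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Put $\rho=1-L/n$. We first show that
\begin{equation}\label{eq:onestep}
\frac1m\sum_{i=1}^m\dist(P_i(\bx),\bz)^2\leq\rho\,t^2\qquad\text{whenever }t=\dist(\bx,\bz)\leq c_0.
\end{equation}
If $t=0$, every $P_i$ fixes $\bx$. If $t>0$, multiply $\bz$ by a phase so that $\bz^*\bx\geq0$. Then $\|\bx-\bz\|=t$, and $\bx=\bz+t\bv$ with $(\bz,\bv)\in\calT$. By \eqref{eq:projection},
\[
P_i(\bx)-\bz=t(\bI-\ba_i\ba_i^*)\bv+\big(|\ba_i^*\bz|\omega_i-\ba_i^*\bz\big)\ba_i.
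\]
The two terms are orthogonal, so Lemma~\ref{lemma:phase} yields
\[
\|P_i(\bx)-\bz\|^2\leq t^2\Big(1-|\ba_i^*\bv|^2+\psi(\ba_i^*\bz,\ba_i^*\bv)^2\Big).
\]
Averaging over $i$ and applying \eqref{eq:condition} proves \eqref{eq:onestep}.

As in~\cite{TV,JG}, we now stop the process when it leaves the neighborhood. Let $d_k=\dist(\bx^{(k)},\bz)$. We may assume $d_0>0$, since otherwise the iterates are constant. Define
\[
\tau=\inf\{k:d_k>c_0\},\qquad M_k=\rho^{-\min(k,\tau)}\,d_{\min(k,\tau)}^2.
\]
By \eqref{eq:onestep}, $M_k$ is a supermartingale, so $\E M_k\leq d_0^2$. Suppose that $d_k^2>\epsilon d_0^2$. If $\tau\leq k$, then $M_k>c_0^2\geq d_0^2/\delta_1$. If $\tau>k$, then $M_k>\epsilon\rho^{-k}d_0^2$. In both cases $M_k>d_0^2/\max\{\delta_1,\rho^k/\epsilon\}$, and Markov's inequality gives \eqref{eq:main}.
\end{proof}

\section{The properties of the majorant}\label{sec:step2}
Besides $0\leq\psi(u,w)\leq2|w|$, the rest of the proof uses only the following about $\psi$.

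\begin{thm}\label{thm:psi}
(i) There is an absolute constant $\Lambda\geq1$ such that, on all of $\bbC^2$,
\[
|\psi(u,w)-\psi(u',w')|\leq\Lambda\big(|u-u'|+|w-w'|\big).
\]
(ii) Let $\ba$ be uniform on the unit sphere of $\bbC^n$, or complex Gaussian with law $CN(0,\bI/n)$. For every $(\bz,\bv)\in\calT$,
\[
n\E|\ba^*\bv|^2=1,\qquad n\E\psi(\ba^*\bz,\ba^*\bv)^2\leq\tfrac12+24c_0=0.74.
\]
\end{thm}
\begin{proof}
(i) On the open set $\{u\neq0\}$, $\psi$ is the minimum of two locally Lipschitz functions. On the open set $\{c_0|w|>|u|\}$ it equals $2|w|$. These two sets cover the unit sphere of $\bbC^2$, so by compactness $\psi$ is Lipschitz on that sphere. Since $\psi(su,sw)=s\psi(u,w)$ for $s\geq0$, it is Lipschitz on $\bbC^2$.

(ii) The equality follows from $\E\ba\ba^*=\bI/n$. Since $\bz^*\bv$ is real, we can write $\bv=\alpha\bz+\beta\be$ with a unit vector $\be\perp\bz$ and real $\alpha,\beta$ such that $\alpha^2+\beta^2=1$. Put
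\[
u=\ba^*\bz,\qquad u'=\ba^*\be,\qquad w=\ba^*\bv=\alpha u+\beta u',\qquad J=\frac{|\Im(\bar uw)|}{|u|}=|\beta|\frac{|\Im(\bar uu')|}{|u|}.
\]
Since $\psi(u,w)-J\leq2c_0|w|^2/|u|$ and $0\leq\psi(u,w)+J\leq3|w|$, we have
\begin{equation}\label{eq:square}
\psi(u,w)^2\leq J^2+6c_0\frac{|w|^3}{|u|}.
\end{equation}
The law of $(u,u')$ is unitarily invariant. In particular, the phase of $u'$ is uniform given $u$ and $|u'|$, so $\E J^2=\frac12\beta^2\E|u'|^2\leq\frac1{2n}$. Moreover, with $R^2=|u|^2+|u'|^2$, the ratio $|u|^2/R^2$ is uniform on $[0,1]$ and independent of $R$. As $|w|\leq R$,
\[
\E\frac{|w|^3}{|u|}\leq\E R^2\cdot\E\frac{R}{|u|}=\frac2n\int_0^1\frac{\mathrm{d}s}{\sqrt s}=\frac4n.
\]
Taking expectations in \eqref{eq:square} completes the proof.
\end{proof}

\section{The spherical model}\label{sec:sphere}
\begin{thm}\label{thm:sphere}
In model (a) with $m\geq C_0n$, condition \eqref{eq:condition} holds with probability at least $1-4e^{-cm}$.
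\end{thm}

Fix the constants $\sigma=\sqrt{0.74}$ and $\eta=10^{-4}/\Lambda$, and define
\[
N_{\bA}(\bv)=\sqrt{\frac nm}\,\|\bA\bv\|,\qquad F_{\bA}(\bz,\bv)=\Big(\frac nm\sum_{i=1}^m\psi(\ba_i^*\bz,\ba_i^*\bv)^2\Big)^{1/2}.
\]
Condition \eqref{eq:condition} says that $N_{\bA}^2-F_{\bA}^2\geq L$ on $\calT$. By Theorem~\ref{thm:psi}(i) and the triangle inequality in $\mathbb{R}^m$, any two $m\times n$ matrices $\bA,\bB$ satisfy
\begin{equation}\label{eq:lip}
|F_{\bA}(\bz,\bv)-F_{\bB}(\bz',\bv')|\leq\Lambda\sqrt{\frac nm}\,\big(\|\bA\bz-\bB\bz'\|+\|\bA\bv-\bB\bv'\|\big).
\end{equation}

We use the following special case of Bernstein's inequality; see~\cite[Corollary 5.17 and Remark 5.18]{Vershynin}.

\begin{lemma}[Bernstein's inequality]\label{lemma:bernstein}
Let $Y_1,\dots,Y_\ell\geq0$ be i.i.d.\ with $\Pr(Y_1>s)\leq2e^{-s/8}$ for all $s\geq0$. For $0<\gamma\leq1$, their average differs from $\E Y_1$ by more than $\gamma$ with probability at most $2e^{-c\gamma^2\ell}$.
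\end{lemma}

The next lemma serves for both models and is proved in Section~\ref{sec:net}.

\begin{lemma}[From one pair to all pairs]\label{lemma:net}
Let $\bA$ be a random $m\times n$ matrix. Suppose that for each fixed $(\bz,\bv)\in\calT$, with probability at least $1-4e^{-c_1m}$,
\begin{equation}\label{eq:pair}
|N_{\bA}(\bv)-1|\leq2\eta\qquad\text{and}\qquad F_{\bA}(\bz,\bv)\leq\sigma+2\eta.
\end{equation}
If $m\geq8c_1^{-1}n\log(1+2/\eta)$, then \eqref{eq:condition} holds with probability at least $1-4e^{-c_1m/2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
Fix $(\bz,\bv)\in\calT$. For later use, let the $\ba_i$ be i.i.d.\ with either of the two laws in Theorem~\ref{thm:psi}(ii). The probability that $n|\ba_i^*\bv|^2>s$ is $(1-s/n)_+^{n-1}$ for the spherical law and $e^{-s}$ for the Gaussian law, and both are at most $e^{-s/2}$. Each of $N_{\bA}(\bv)^2$ and $F_{\bA}(\bz,\bv)^2$ is an average of $m$ i.i.d.\ nonnegative terms, the $i$-th of which is at most $4n|\ba_i^*\bv|^2$. Lemma~\ref{lemma:bernstein} with $\gamma=\eta^2$ and Theorem~\ref{thm:psi}(ii) therefore give
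\begin{equation}\label{eq:iid}
\Pr\big(|N_{\bA}(\bv)-1|>\eta\big)\leq2e^{-cm},\qquad\Pr\big(F_{\bA}(\bz,\bv)>\sigma+\eta\big)\leq2e^{-cm}.
\end{equation}
Now apply Lemma~\ref{lemma:net}.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:net}}\label{sec:net}
\begin{proof}
Give $\bbC^n\times\bbC^n$ the norm $\max(\|\bz\|,\|\bv\|)$, and take a maximal $\eta$-separated subset of $\calT$. It is an $\eta$-net of $\calT$, and by comparing volumes it has at most $(1+2/\eta)^{4n}\leq e^{c_1m/2}$ points. So with probability at least $1-4e^{-c_1m/2}$, \eqref{eq:pair} holds at every point of the net. Assume that it does.

Let $\mu$ be the maximum of the seminorm $N_{\bA}$ on the unit sphere. Every unit vector $\bv$ occurs in a pair of $\calT$, namely $(\bv,\bv)$. Hence $\mu\leq1+2\eta+\eta\mu$, and so $\mu\leq2$. Now compare any $(\bz,\bv)\in\calT$ with a nearest point of the net. Using $\mu\leq2$ and \eqref{eq:lip} with $\bB=\bA$, we get
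\[
N_{\bA}(\bv)\geq1-4\eta\geq0.999,\qquad F_{\bA}(\bz,\bv)\leq\sigma+2\eta+4\Lambda\eta\leq0.861.
\]
Since $0.999^2-0.861^2>\frac14$, condition \eqref{eq:condition} follows.
\end{proof}

\section{The unitary model}\label{sec:unitary}
\begin{thm}\label{thm:unitary}
In model (b) with $m\geq C_0n$, condition \eqref{eq:condition} holds with probability at least $1-4e^{-cm}$.
\end{thm}
Here $\bA$ consists of $K=m/n$ independent Haar unitary blocks $\bA_j$, so $N_{\bA}(\bv)=1$ for every unit vector $\bv$. By Lemma~\ref{lemma:net}, the theorem follows once we show that, for each fixed $(\bz,\bv)\in\calT$,
\begin{equation}\label{eq:unitary}
\Pr\big(F_{\bA}(\bz,\bv)>\sigma+2\eta\big)\leq4e^{-cm}.
\end{equation}

\subsection{Proof of \eqref{eq:unitary}}
\begin{proof}
We omit the arguments $(\bz,\bv)$ of $F$. Let $n_0=32\Lambda^2/\eta^2$. Grouping the rows by blocks writes $F_{\bA}^2$ as an average of $K$ i.i.d.\ terms in $[0,4]$. Their mean is at most $\sigma^2$ by Theorem~\ref{thm:psi}(ii), since each $\ba_i$ is uniform on the sphere. If $n<n_0$, then $K\geq m/n_0$, and \eqref{eq:unitary} follows from Lemma~\ref{lemma:bernstein}.

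For $n\geq n_0$ we compare with a Gaussian matrix, using the coupling of~\cite[Section 6.1]{ZY}. Let $\bQ\in\bbC^{n\times2}$ have orthonormal columns whose span contains $\bz$ and $\bv$. Let $\bG\in\bbC^{m\times n}$ be independent of $\bA$, with i.i.d.\ $CN(0,1/n)$ entries and $n\times n$ blocks $\bG_j$. Take the polar decomposition $\bG_j\bQ=\bX_j\bS_j$, where $\bX_j$ has orthonormal columns and $\bS_j$ is a positive semidefinite $2\times2$ matrix. Given $\bG$, the matrices $\bA_j\bQ$ and $\bA_j\bX_j$ have the same law. Hence
\[
\bA_j\bQ\bS_j\overset{d}{=}\bA_j\bX_j\bS_j=\bA_j\bG_j\bQ\overset{d}{=}\bG_j\bQ.
\]
So the matrix $\bB$ with the independent blocks $\bB_j=\bA_j\bQ\bS_j\bQ^*$ has the law of $\bG\bQ\bQ^*$, and $F_{\bB}$ has the law of $F_{\bG}$.

For $\bx\in\{\bz,\bv\}$ we have $(\bB_j-\bA_j)\bx=\bA_j\bQ(\bS_j-\bI)\bQ^*\bx$. This vector has norm at most $\|\bS_j^2-\bI\|_F$, because $|s-1|\leq|s^2-1|$ for $s\geq0$. By \eqref{eq:lip},
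\[
|F_{\bA}-F_{\bB}|\leq2\Lambda\sqrt D,\qquad\text{where }D=\frac1K\sum_{j=1}^K\|\bS_j^2-\bI\|_F^2.
\]
The matrix $\bS_j^2$ is the Gram matrix of two independent $CN(0,\bI/n)$ vectors. It has mean $\bI$ and each of its four entries has variance $1/n$, so $\E D=4/n$. Thus the event $\{D\leq8/n\}$ has probability at least $\frac12$. It is independent of $\bA$, and on it $|F_{\bA}-F_{\bB}|\leq2\Lambda\sqrt{8/n}\leq\eta$. Therefore
\[
\tfrac12\Pr(F_{\bA}>\sigma+2\eta)\leq\Pr(F_{\bB}>\sigma+\eta)=\Pr(F_{\bG}>\sigma+\eta)\leq2e^{-cm},
\]
where the last step is the Gaussian case of \eqref{eq:iid}.
\end{proof}

\section{Discussion}
\subsection{Comparison with existing analyses}\label{sec:comparison}
Both~\cite{ZY} and~\cite{HW} work with a restricted convexity property of $\frac1m\sum_i(|\ba_i^*\bx|-y_i)^2$, and treat separately the indices for which $|\ba_i^*\bz|$ is small relative to $|\ba_i^*(\bx-\bz)|$. In~\cite{ZY}, this requires estimates of second directional derivatives, a uniform bound on the number of such indices, and a chaining bound from~\cite{TV}. The estimates are then redone for the unitary model. In~\cite{HW}, it requires a pointwise bound for each of the two groups and three uniform concentration lemmas, two of them for sums over index sets that move with $\bx$. Their result concerns model (a) and a fixed signal, with $c_0=0.01$ and $L=0.03$.

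Here no objective function is differentiated and no exceptional indices appear. The minimum in the definition of $\psi$ removes the singularity at $u=0$, and the whole price of the nonlinearity is the moment $\E|w|^3/|u|\leq4/n$.

Several ingredients come from earlier work. The orthogonal decomposition of one step is standard for Kaczmarz methods~\cite{SV,Wei,TV,JG}, and the stopping time is from~\cite{TV,JG}. Aligning the phase so that $\bz^*\bv$ is real follows~\cite{CLS,HW}. Waldspurger~\cite[Lemma 3.2]{Waldspurger} bounds the phase error by an imaginary part plus an indicator, and then treats the two terms by separate lemmas; Lemma~\ref{lemma:phase} is a Lipschitz form of her inequality. Passing to Lipschitz functions before taking a net is a familiar device~\cite{CC,HLV}. The Gaussian coupling in Section~\ref{sec:unitary}, including the use of an independent event of probability one half, is from~\cite{ZY}. What this paper adds is the majorant $\psi$ and the resulting reduction of both models to \eqref{eq:lip} and \eqref{eq:iid}.

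\subsection{Initialization}
Condition \eqref{eq:condition} concerns the sensing vectors alone. The starting point in Theorem~\ref{thm:main} may therefore be computed from the same measurements, for instance by a truncated spectral method~\cite{CC}. One only adds the probability that the initializer misses the required neighborhood.

\subsection{Other probabilistic models}
Theorem~\ref{thm:det} and Lemma~\ref{lemma:net} do not use independence of the sensing vectors. They apply to any model of unit vectors in which \eqref{eq:pair} fails with probability exponentially small in $m$ for each fixed pair. We make no claim about coded diffraction patterns.

\section{Summary}
We have bounded the phase error of a Kaczmarz step by one Lipschitz function with a small second moment. Together with Bernstein's inequality and one net, this proves local linear convergence up to a global phase, at rate $1-\frac1{4n}$, from $m\geq C_0n$ measurements in both the spherical and the unitary model.

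\end{document}
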